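# Is Finite Precision Necessary for Simple Recurrent Networks to Be Finite Automata?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The computational capability of a simple recurrent network (SRN) depends on the values that its gates can output. If a gate may output any number in $[0,1]$, networks can simulate Turing machines, as Siegelmann and Sontag showed [10]. Moriya and Nishino [7] assumed instead that all outputs lie in a finite set VAL, and proved that SRNs are then equivalent to Mealy machines. Their set VAL is otherwise arbitrary. This suggests the converse question. *Is finiteness needed? Can an infinite but sufficiently sparse VAL still give only finite automata, or a capability between finite automata and counting?*

The universality results we know of rely on structure in the gate function or in the number system. Koiran [4] and Kilian and Siegelmann [3] extended [10] to families of analog activation functions. The closest work is that of Lefaucheux, Ouaknine, Purser and Sharifi [5], who simulated two-counter machines by linear systems under floating-point rounding with an unbounded exponent. Nowak, Cotterell and Boumasmoud [8] studied algebraically how the capability of a recurrent model depends on its arithmetic. Here VAL is any closed subset of $[0,1]$ containing 0 and 1, and each gate rounds its weighted sum into VAL.

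Our results are stated in terms of *successor machines*, which are finite automata with integer registers that can be incremented, copied and tested for equality. They include the real-time counter machines.

1. Under rounding to nearest, finiteness is necessary. For **every** infinite VAL, SRNs simulate all successor machines in real time (Theorem 4.1).
2. Under rounding downward or upward, finiteness is not necessary, but there is a dichotomy. Either every SRN is finite-state, or SRNs simulate all successor machines in real time (Theorems 4.2 and 4.3).
3. These bounds are exact. For one infinite VAL, SRNs with rounding to nearest are equivalent to successor machines (Theorem 5.1).
4. The dichotomy fails for general monotone roundings. For one such rounding, SRNs recognize a nonregular language but cannot recognize $\{a^nb^n\}$ (Theorem 6.1).

In Section 7 we return to finite sets, and show that the logarithmic lower bound on size in [7] is attained for every finite VAL.

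## 2 Preliminaries

### 2.1 Roundings

We write $V$ for VAL, and $\mathbf N=\{0,1,2,\dots\}$.

**Definition 2.1** *A rounding is a nondecreasing function $F:\mathbf R\to[0,1]$ whose range $V$ is closed and contains 0 and 1, and which satisfies $F(v)=v$ for all $v\in V$.*

Thus $F(s)=0$ for $s\le0$ and $F(s)=1$ for $s\ge1$. Three kinds of rounding are called *standard*. For $s\in[0,1]$, rounding *to nearest* gives a point of $V$ closest to $s$, with ties broken in any fixed way. Rounding *downward* gives $\max\{v\in V\mid v\le s\}$, and rounding *upward* gives $\min\{v\in V\mid v\ge s\}$. For $V=[0,1]$, all three are the saturated-linear function.

### 2.2 Simple Recurrent Networks

**Definition 2.2** *An $F$-SRN with $d$ hidden gates over a finite alphabet $\Sigma$ consists of real matrices $W,W'$, vectors $u(a)\in\mathbf R^d$ for $a\in\Sigma$, and an initial vector $h(0)\in V^d$. On input $a_1a_2\cdots$, its hidden and output vectors are*
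$$h(t)=F\big(Wh(t-1)+u(a_t)\big),\qquad y(t)=F\big(W'h(t)\big),$$
*where $F$ is applied to each entry.*

This is the architecture of [7], with symbols coded by unit vectors. The vectors $u(a)$ are the input weights, and they also supply biases.

A network *realizes* a length-preserving map $T:\Sigma^*\to\Delta^*$ if, on every input, $y(t)$ is the unit vector of the $t$th output symbol. It *recognizes* a language of nonempty words if $\Delta=\{0,1\}$ and the last output symbol indicates membership. Let $\mathcal C(F)$ be the class of maps realized by $F$-SRNs, and MEALY the class realized by Mealy machines.

**Definition 2.3** *A network is finite-state if only finitely many hidden vectors occur over all inputs. A clock is a network over a one-letter alphabet which is not finite-state.*

A clock is deterministic, so its hidden vectors $z(0),z(1),\dots$ are pairwise distinct.

### 2.3 Successor Machines

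**Definition 2.4** *A successor machine has a finite control and registers $r_1,\dots,r_k\in\mathbf N$ with fixed initial values. In each step it sees one input symbol and the set of pairs $(i,j)$ with $r_i=r_j$. It then outputs a symbol, changes state, and simultaneously performs, for each $i$, an assignment $r_i:=r_j+e$ of its choice, where $e\in\{0,1\}$.*

Let SUCC be the class of maps realized by these deterministic machines. The difference of two registers is a counter with a zero test. Hence successor machines recognize $\{a^nb^n\}$ and $\{a^nb^nc^n\}$, and they can simulate any Turing machine while reading dummy symbols [6].

**Lemma 2.1** *For any fixed integer $K\ge1$, the class SUCC is unchanged if the control also sees all the numbers $r_i$ and $r_i-r_j$ clipped to $[-K,K]$.*

*Proof.* Add a register which stays 0. For every register $r_i$, add registers holding $r_i+1,\dots,r_i+K$. Equality tests then reveal $r_i-r_j$ whenever $|r_i-r_j|\le K$. Otherwise $|r_i-r_j|\ge2$, and its sign equals that of the difference of the two source registers one step earlier. The control can therefore maintain all the signs. ∎

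### 2.4 Sparse sums

Our examples use the numbers $\varepsilon_n=10^{-n^2}$ for $n\in\mathbf N$, and $\varepsilon_\infty=0$.

**Lemma 2.2** *For any reals $w_0,\dots,w_d$, every sufficiently large integer $K$ has the following properties. Let $s=\sum_{i=0}^d w_i\varepsilon_{n_i}$, where $n_0=0$ and $n_1,\dots,n_d\in\mathbf N\cup\{\infty\}$.*

1. *The sign of $s$ is determined by the order relations among $n_1,\dots,n_d,0,1,\dots,K,\infty$.*
2. *If $s\neq0$, then $\varepsilon_{n_i}/K\le|s|\le K\varepsilon_{n_i}$ for some $i$ with $n_i<\infty$.*

*Proof.* We may assume that $A=\sum|w_i|>0$. Let $\omega$ be the least nonzero absolute value of a subset sum of the $w_i$. Choose $N_0\ge1$ such that $A\varepsilon_{n+1}\le\omega\varepsilon_n/2$ for all $n\ge N_0$.

Given $N_j$, the partial sums $\sum_{i\in I}w_i\varepsilon_{n_i}$ in which all indices $n_i$ are below $N_j$ take finitely many values. Let $\gamma_j>0$ bound the nonzero absolute values from below. Choose $N_{j+1}>N_j$ with $A\varepsilon_{N_{j+1}}\le\gamma_j/2$.

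One of the intervals $[N_j,N_{j+1})$, $0\le j\le d$, contains no $n_i$. Let $L$ be the sum of the terms with $n_i<N_j$.

- If $L\ne0$, then $s$ has the sign of $L$, and $\gamma_j/2\le|s|\le A$.
- If $L=0$, group the remaining terms by their finite indices. If every group has coefficient 0, then $s=0$. Otherwise, let $c\,\varepsilon_n$ be the first nonzero group. Then $s$ has the sign of $c$, and $\omega\varepsilon_n/2\le|s|\le A\varepsilon_n$.

Both claims follow for all sufficiently large $K\ge N_{d+1}$. ∎

## 3 Constructing Networks from Clocks

In this section $F$ is an arbitrary rounding. We reduce questions about $\mathcal C(F)$ to questions about hidden vectors.

### 3.1 Programs

**Definition 3.1** *An $F$-program has a finite control and registers $x_1,\dots,x_k\in V$ with fixed initial values. Some registers, called flags, hold only 0 or 1 in every run. A case consists of a state, an input symbol and values of the flags. For each case $c$, the program specifies a next state, an output symbol, and simultaneous assignments $x_i:=F(\ell_{c,i}(x))$, where each $\ell_{c,i}$ is affine.*

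Since $F$ fixes $V$, a program can keep or copy a register. We turn a program into a network by extending the classical construction with one gate per transition [6].

1. For each case $c$, take hidden gates $e_c$ and $g_{c,1},\dots,g_{c,k}$. Represent $x_i$ by $\sum_c g_{c,i}$. Represent the indicator of a state $q$ by the sum of $e_c$ over the cases leading to $q$.
2. Include in these sums a dummy case leading to the initial state. Its gates have zero incoming weights, and start with 1 and the initial register values. All other gates start with 0.
3. For a genuine case $c$, let $\nu_c$ be the number of its conditions that currently fail. This is a linear function of the hidden vector plus a term depending on the input symbol. Put
$$e_c:=F(1-\nu_c),\qquad g_{c,i}:=F(\ell_{c,i}(x)-M\nu_c),$$
where the positive integer $M$ bounds all the $\ell_{c,i}$ on $[0,1]^k$.
4. The output gate of a symbol sums $e_c$ over the cases which output that symbol.

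The current case has $\nu_c=0$. Every other case has $\nu_c\ge1$, so its gates output 0. Induction on time gives the following lemma.

**Lemma 3.1** *Every $F$-program is simulated step for step by an $F$-SRN, with its registers given by linear functions of the hidden vector. In particular, $\mathrm{MEALY}\subseteq\mathcal C(F)$.*

### 3.2 Comparisons

Suppose that $V\ne[0,1]$. Since $V$ is closed, there are $\alpha<\beta$ in $V$ with no point of $V$ between them. Put $\theta=\sup\{s\mid F(s)\le\alpha\}$. Given an affine function $\ell$, add registers $g,f$, updated simultaneously in every step by
$$
\begin{aligned}
g&:=F(\theta+\ell(x)),& f&:=F\big((g-\alpha)/(\beta-\alpha)\big)&&\text{if }F(\theta)\le\alpha,\\
g&:=F(\theta-\ell(x)),& f&:=F\big((\beta-g)/(\beta-\alpha)\big)&&\text{if }F(\theta)\ge\beta.
\end{aligned}
$$
In the first line, the new $g$ is at least $\beta$ if $\ell(x)>0$, and at most $\alpha$ otherwise. The second line is symmetric. Thus one gap in $V$ provides exact comparisons at every scale.

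**Lemma 3.2** *If $V\neq[0,1]$, a program can maintain a flag which, at each time $t\ge2$, equals 1 if and only if $\ell(x(t-2))>0$.*

Two such flags test an equality. By waiting two steps before each branch, a program over one letter can execute any flowchart with assignments $x_i:=F(\ell(x))$ and sign tests. Hence, **if such a flowchart produces infinitely many register values, then $F$ has a clock.** For $V=[0,1]$ there is always a clock, namely $x:=F(x/2)$ started at 1.

### 3.3 Simulating successor machines

Suppose that $F$ has a clock, with hidden vectors $z(0),z(1),\dots$, and let a successor machine be given. For $V\ne[0,1]$ we use the following program.

1. For each $r_i$, keep three blocks of registers holding $z(r_i)$, $z(r_i+1)$ and $z(r_i+2)$.
2. To execute $r_i:=r_j$, copy the blocks of $r_j$. To execute $r_i:=r_j+1$, apply the update of the clock to them. Either operation takes one step.
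3. Test all pairs of blocks for equality, with the delay of Lemma 3.2.
4. Store the assignments of the last two steps in the control. At time $t\ge2$, the control then knows each $r_i(t)$ in the form $r_j(t-2)+e$ with $0\le e\le2$. Since $z$ is injective, the delayed tests reveal all equalities among the *current* registers. For $t<2$, the control stores the register values themselves.

For $V=[0,1]$, keep instead $x_{ij}=2^{-\max(r_i-r_j,0)}$ and the flag $f_{ij}=F(2x_{ij}-1)$, which indicates $r_i\le r_j$. Under the assignments $r_i:=r_p+e$ and $r_j:=r_q+e'$, put
$$
s=\begin{cases}
x_{pq}&\text{if }e=e',\\
2x_{pq}&\text{if }e<e',\\
x_{pq}/2&\text{if }e>e'\text{ and }f_{qp}=1,\\
1&\text{otherwise.}
\end{cases}
$$
The new values are $x_{ij}=F(s)$ and $f_{ij}=F(2s-1)$, and both are computed in one step.

Conversely, a network recognizing $\{a^nb^n\mid n\ge1\}$ has distinct hidden vectors after the words $a^n$. Its restriction to the letter $a$ is therefore a clock. This proves the following theorem.

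**Theorem 3.1** *For any rounding $F$, the following are equivalent: $F$ has a clock; $\mathrm{SUCC}\subseteq\mathcal C(F)$; some $F$-SRN recognizes $\{a^nb^n\mid n\ge1\}$.*

### 3.4 Networks which are not finite-state

If all networks are finite-state, then $\mathcal C(F)=\mathrm{MEALY}$, by taking hidden vectors as states as in [7]. Suppose instead that some network $\mathcal E$ is not finite-state. For $V=[0,1]$, Theorem 3.1 gives a nonregular language.

For $V\ne[0,1]$, take a program holding two copies of the hidden vector of $\mathcal E$. Each of its input symbols either feeds a specified letter to a specified copy, or means "wait". Its output is the delayed equality test of the two copies.

Suppose that words $w,w'$ lead $\mathcal E$ to different vectors. The inputs "feed $w$ to the first copy" and "feed $w'$ to the first copy" are distinguished by feeding $w$ to the second copy and waiting three steps. There are infinitely many pairwise distinguishable inputs, so the recognized language is not regular.

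**Theorem 3.2** *For any rounding $F$, we have $\mathcal C(F)=\mathrm{MEALY}$ if and only if every $F$-SRN is finite-state. Otherwise some $F$-SRN recognizes a nonregular language.*

## 4 Constructing Clocks

### 4.1 Rounding to nearest

Let $F$ round to nearest, and consider the following flowchart.

1. Set $x:=0$.
2. If $x=1$, halt. Otherwise set $y:=1$.
3. While $x<F((x+y)/2)<y$, set $y:=F((x+y)/2)$.
4. Set $x:=y$ and return to step 2.

Any point of $V$ strictly between $x$ and $y$ is closer to their midpoint than $x$ and $y$ are. So the test in step 3 succeeds exactly when there is such a point. If that loop ends, $y$ is the immediate successor of $x$ in $V$.

Consequently, the flowchart halts only if $V$ is finite. If it does not halt, then either $y$ decreases strictly forever within one loop, or $x$ increases strictly infinitely often. In both cases Section 3.2 supplies a clock, and Theorem 3.1 applies.

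**Theorem 4.1** *Let $F$ round to nearest. If $V$ is finite, then $\mathcal C(F)=\mathrm{MEALY}$. If $V$ is infinite, then $\mathcal C(F)\supseteq\mathrm{SUCC}$.*

For $V\ne[0,1]$, the weights of this simulation depend on $F$ only through one gap $(\alpha,\beta)$ and the rounding of its midpoint. They are rational if $\alpha$ and $\beta$ are.

### 4.2 Rounding downward or upward

The substitution $h\mapsto1-h$ exchanges upward rounding onto $V$ with downward rounding onto $1-V$. It preserves clocks and the finite-state property, so we may assume that $F$ rounds downward.

Suppose that some network with $d$ hidden gates is not finite-state. It may need an irregular input sequence to reach new values. We construct a flowchart that finds new values without any input.

Let $f_1,\dots,f_m:V^d\to V$ be the functions computed by the hidden gates under the various input symbols, together with the constant functions $h_i(0)$. No nonempty finite subset of $V$ is closed under all of them, since such a set would contain every hidden value of the network.

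For $\delta>0$, let $E_\delta$ consist of the terms of the sequence
$$x_0=1,\qquad x_{j+1}=F(x_j-\delta),$$
stopped at 0. Each step reaches 0 or descends by at least $\delta$, so $E_\delta$ is finite. The flowchart holds $\delta=v-u$ as the difference of two registers, starting from $(u,v)=(0,1)$. It can then enumerate $E_\delta$ in one further register. It repeats the following steps.

1. Enumerate $E_\delta^d$ with $d$ nested loops, and evaluate every $f_i$ on every tuple.
2. Compare each result $y$ with $E_\delta$ in another loop. Stop on finding $y$ and consecutive terms with $x_{j+1}<y<x_j$.
3. Set $(u,v):=(y,x_j)$.

The search succeeds because $E_\delta$ is not closed under the $f_i$. Moreover $y>x_j-\delta$, since otherwise $y=F(y)\le F(x_j-\delta)=x_{j+1}$. So step 3 replaces $\delta$ by a strictly smaller positive number. The registers take infinitely many values, and $F$ has a clock. Theorems 3.1 and 3.2 now give the dichotomy.

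**Theorem 4.2** *Let $F$ round downward or upward. Then either every $F$-SRN is finite-state and $\mathcal C(F)=\mathrm{MEALY}$, or $\mathcal C(F)\supseteq\mathrm{SUCC}$.*

### 4.3 An infinite set giving only finite automata

Again let $F$ round downward. If $V$ contains a strictly decreasing sequence with limit $c$, then $c<F((c+x)/2)<x$ for all $x>c$. Hence $x:=F((c+x)/2)$, started at 1, is a clock. The well-ordered set $\{1\}\cup\{1-2^{-n}\mid n\in\mathbf N\}$ also has a clock, namely $x:=F((1+x)/2)$ started at 0.

Now let $V=\{1-\varepsilon_n\mid n\in\mathbf N\cup\{\infty\}\}$, and fix any network. If the hidden values are $1-\varepsilon_{n_i}$ and $s$ is the input of a hidden gate, then $1-s$ is a sum as in Lemma 2.2. Only finitely many coefficient lists occur, so one $K$ serves for all.

Choose $N$ so large that $\varepsilon_N/K>\varepsilon_{N+1}$ and all initial indices lie in $J=\{0,\dots,N,\infty\}$. If all $n_i\in J$, Lemma 2.2(2) gives $s\ge1$ or $s<1-\varepsilon_{N+1}$. In either case the index of $F(s)$ lies in $J$. So the network is finite-state.

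**Theorem 4.3** *For downward rounding, $\mathcal C(F)=\mathrm{MEALY}$ implies that $V$ is well-ordered, but not conversely. The equality holds for the infinite set $V=\{1\}\cup\{1-10^{-n^2}\mid n\in\mathbf N\}$.*

## 5 Constructing Successor Machines

Let $F_0$ round to the nearest point of $\{\varepsilon_n\mid n\in\mathbf N\cup\{\infty\}\}$, with ties broken downward. We simulate a given $F_0$-SRN by a successor machine.

Let the hidden values be $\varepsilon_{n_1},\dots,\varepsilon_{n_d}$, and let $s$ be the input of a hidden gate. If $s\le0$, then $F_0(s)=\varepsilon_\infty$. Otherwise Lemma 2.2(2) gives $\varepsilon_n/K\le s\le K\varepsilon_n$ for some finite $n\in\{0,n_1,\dots,n_d\}$.

Choose $N\ge1$ such that $\varepsilon_{n+1}\le\varepsilon_n/K$ and $K\varepsilon_n<\varepsilon_{n-1}/2$ for all $n\ge N$. If $n\ge N$, then $F_0(s)\in\{\varepsilon_n,\varepsilon_{n+1}\}$. If $n<N$, then $F_0(s)\ge\varepsilon_{N+1}$. Thus the new index is among the candidates
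$$\infty,\qquad 0,\dots,N+1,\qquad n_i,\ n_i+1\quad(1\le i\le d).$$
The machine works as follows.

1. Its registers hold the finite $n_i$ and the constants $0,\dots,N+1$. Its control records which $n_i$ are infinite.
2. The correct candidate is determined by the order of the candidate values and by the signs of $s-(v+v')/2$ for pairs $v,v'$ of them. These are finitely many sums of the form in Lemma 2.2. By Lemmas 2.2(1) and 2.1, their signs are available to the control.
3. The selected index is produced by one copy or increment, or is recorded as infinite.
4. The output symbol is identified by the signs of the inputs of the output gates. These signs depend on order relations among the new indices and finitely many constants, and are available in the same way.

Together with Theorem 4.1, this proves the following.

**Theorem 5.1** *$\mathcal C(F_0)=\mathrm{SUCC}$. Hence SUCC is the least class other than MEALY that arises from a standard rounding.*

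A successor machine has only polynomially many possible configurations after $t$ steps. So, even with real weights, no $F_0$-SRN recognizes $\{w\#w^R\mid w\in\{a,b\}^*\}$. Infinitely many values thus guarantee counting under rounding to nearest, but do not guarantee center embedding with agreement.

## 6 Constructing an Intermediate Rounding

We construct a rounding under which input symbols can guide a network to infinitely many values, although no network can find infinitely many by itself. A similar phenomenon for abstract structures is known in dynamic logic [11].

### 6.1 Mazes

**Definition 6.1** *A maze has vertices $1,2,\dots$, finitely or infinitely many, and a sink $\infty$. Its edges are given by two maps $\sigma_0,\sigma_1$, with $\sigma_b(n)>n$ for finite $n$ and $\sigma_b(\infty)=\infty$.*

**Definition 6.2** *A pebble automaton is a deterministic finite control with finitely many pebbles. It sees the order relations among their positions and $\infty$. In one step it changes state and moves a pebble along an edge or onto another pebble. A run may start from any state and positions.*

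The next lemma adapts the nested "skinny trees" used by Cook and Rackoff [1], Poon [9], and Edmonds, Poon and Achlioptas [2] in lower bounds for graph connectivity. We prove the version needed here.

**Lemma 6.1** *There is a maze with an infinite path from 1 that avoids $\infty$, in which every run of every pebble automaton visits only finitely many vertices.*

*Proof.* We first define *locks*, with a parameter $\kappa$. A lock of level 1 is a single vertex, which is both its entry and its exit. A lock of level $j+1$ consists of an entry, $\kappa$ layers of two level-$j$ locks each, and an exit, numbered consecutively in this order. Its *secret*, an element of $\{0,1\}^\kappa$, declares one lock of each layer *true* and the other *false*. The edges are as follows.

- The entry leads to the two entries of the first layer.
- The true exit of each layer leads to the two entries of the next layer. In the last layer, both of its edges lead to the exit of the whole lock.
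- Both edges of a false exit lead to $\infty$.

Each lock has its own secret, and the numbering does not depend on the secrets.

Fix an automaton $\mathcal A$ with $k$ pebbles and state set $Q$, and a finite maze $P$. Append a lock $B$ of level $k+1$, directing the edges of the last vertex of $P$ to its entry. For now, direct the exit of $B$ to $\infty$. There are $N\le|P|+(2\kappa+2)^k$ finite vertices and $C=|Q|(N+1)^k$ configurations. Choose $\kappa$ with $NC<2^\kappa$.

*Choice of the secrets.* Let $X$ be a lock of level at least 2 in $B$, possibly $B$ itself. A configuration *opens* $X$ if some initial part of the run from it visits the true exits of all $\kappa$ layers of $X$, and none of their false exits.

When the other secrets are fixed, a configuration opens $X$ for at most one secret of $X$. Indeed, the runs for two secrets agree up to and including the first visit to an exit of a layer where the secrets differ. That exit is false for one of the secrets, and the true exit of its layer has not been visited earlier.

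For independent uniform secrets, the probability that some configuration opens some lock is therefore at most $NC2^{-\kappa}<1$. Fix secrets for which this does not happen.

*Claim.* If a level-$j$ lock $X$ in $B$ holds no pebble at time $t_0$, and its exit is occupied at time $t_1>t_0$, then $X$ holds at least $j$ pebbles at some time in $(t_0,t_1]$.

This is clear for level 1. Let $X$ have level $j+1$, and suppose that it holds at most $j$ pebbles throughout this interval. Trace the pebble on its exit backward in time, switching at each jump to the pebble that was jumped onto. We obtain occupied vertices $v(t)$ such that $v(t+1)$ is $v(t)$ or one of its successors. This walk starts outside $X$, so it passes through the true locks $Z_1,\dots,Z_\kappa$ of the layers of $X$ in order. Let it be on the exit of $Z_1$ at time $t'$, and on the exit of $Z_\kappa$ at time $t''\ge t'$.

Apply the induction hypothesis to $Z_1$, starting from the last time before $t'$ at which it is empty. We find a time $\tau\in(t_0,t']$ at which $Z_1$ holds $j$ pebbles, and from which it stays occupied until $t'$. At time $\tau$, the false locks in the layers of $X$ are therefore empty.

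Throughout $[\tau,t'']$ some $Z_i$ is occupied: first $Z_1$, and then the lock containing $v(t)$. So none of these false locks holds $j$ pebbles during this period. By the induction hypothesis, none of their exits is visited. Hence the configuration at time $\tau$ opens $X$. This contradiction proves the claim.

Since $B$ has level $k+1$, no run of $\mathcal A$ starting in $P\cup\{\infty\}$ reaches its exit. This remains true whatever is later attached to that exit.

Start with one vertex, and append such a lock for each $k=1,2,\dots$. At stage $k$, take $\mathcal A$ to be the disjoint union of the finitely many automata with $k$ pebbles and $k$ states. Every automaton and initial configuration is covered at some stage, after adding unused pebbles and states. The true locks provide the infinite path. ∎

### 6.2 Implementing a maze by a rounding

Take the maze of Lemma 6.1. For $n\ge1$ put $\mu_n=3^n\varepsilon_n$, so that $2\varepsilon_n<\mu_n<\varepsilon_{n-1}/2$. Let $F(s)=0$ for $s\le0$ and $F(s)=1$ for $s\ge\mu_1$. For $\mu_{n+1}\le s<\mu_n$, let
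$$
F(s)=\begin{cases}
\varepsilon_n-\varepsilon_{\sigma_1(n)}&\text{if }s<\varepsilon_n,\\
\varepsilon_n&\text{if }s=\varepsilon_n,\\
\varepsilon_n+\varepsilon_{\sigma_0(n)}&\text{if }s>\varepsilon_n.
\end{cases}
$$
We call these numbers the *values of vertex $n$*. They lie in $(\varepsilon_n/2,2\varepsilon_n)\subset(\mu_{n+1},\mu_n)$, and the range accumulates only at 0. Thus $F$ is a rounding.

Represent a vertex $n$ by $(x,y,z)=(\varepsilon_n,F(2\varepsilon_n),F(\varepsilon_n/2))$. Then $y-x=\varepsilon_{\sigma_0(n)}$ and $x-z=\varepsilon_{\sigma_1(n)}$. Consider the program which starts at vertex 1 and executes
$$(x,y,z):=(F(\ell),F(2\ell),F(\ell/2)),$$
with $\ell=y-x$ on input 0 and $\ell=x-z$ on input 1. It can follow the infinite path, so its network is not finite-state.

It remains to exclude clocks. We simulate any $F$-SRN over one letter by a pebble automaton.

1. A hidden value is 0, 1, or a value of some vertex $n$. In the last case, keep a pebble on $n$. Record in the control which of the five forms the value has.
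2. For these vertices, place auxiliary pebbles on $\sigma_0(n)$ and $\sigma_1(n)$. Each gate input $s$ is now a sum as in Lemma 2.2, whose indices are 0 or pebbled vertices. Its coefficient list is one of finitely many and is known to the control. Let $K$ serve for all these lists.
3. Choose $N\ge1$ such that $\mu_{n+1}<\varepsilon_n/K$ and $K\varepsilon_n<\mu_n$ for all $n\ge N$. By Lemma 2.2(2), either $s\le0$, or $s\ge\mu_{N+1}$, or $\varepsilon_n/K\le s\le K\varepsilon_n$ for a pebbled finite vertex $n\ge N$. So $F(s)$ is 0, 1, or a value of a vertex which is pebbled or at most $N$.
4. To identify $F(s)$, it suffices to compare $s$ with $0,\mu_1,\dots,\mu_{N+1},\varepsilon_1,\dots,\varepsilon_N$, and with $\varepsilon_n/K,\varepsilon_n,K\varepsilon_n$ for the vertices pebbled in steps 1 and 2. By Lemma 2.2(1), the control knows the results if permanent pebbles lie on $1,\dots,K'$ for a large enough $K'\ge N$.
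5. Jump spare pebbles to the vertices of the new hidden values, and then jump the pebbles of step 1 onto them.

By Lemma 6.1 the automaton visits finitely many vertices, so the network is finite-state. Theorems 3.1 and 3.2 give the result.

**Theorem 6.1** *There is a rounding $F$ such that some $F$-SRN recognizes a nonregular language, but no $F$-SRN recognizes $\{a^nb^n\mid n\ge1\}$ or any nonregular language over one letter.*

## 7 The Size of Networks with Finitely Many Values

If $|V|=p$, a network with $d$ hidden gates is equivalent to a Mealy machine with at most $p^d$ states. This is the source of the logarithmic lower bound in [7]. We show that, under a standard rounding, it cannot be improved for any placement of the $p$ values.

Take a program with registers $x,y,b_1,\dots,b_m$, whose input symbols are commands.

1. A fixed number of commands allows $x$ to be set to any prescribed point of $V$, from any configuration. For rounding to nearest, these are the four assignments of Section 4.1. For downward rounding, they are $x:=1$ and $x:=F(x-\delta)$, where $\delta$ is the least distance between points of $V$. Upward rounding is symmetric.
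2. In every step the $b_i$ rotate: $b_{i+1}:=b_i$ and $b_1:=b_m$. The command "write" sets $b_1:=x$ instead. The command "wait" only rotates.
3. The output is the delayed test $x=b_m$.

All $p^m$ contents of $(b_1,\dots,b_m)$ can be written. To distinguish two different contents, set $x$ to the value that one of them has in a cell where they differ, and wait $m+3$ steps.

The number of cases is bounded independently of $V$ and $m$. Each of $b_2,\dots,b_m$ receives the same assignment in all cases, and so needs only one gate in the construction of Section 3.1.

**Theorem 7.1** *There is an absolute constant $c$ with the following property. For every standard rounding $F$ with $|V|=p<\infty$ and every $m\ge1$, some $F$-SRN with at most $m+c$ hidden gates and at most $c$ input and output gates realizes a map whose minimal Mealy machine has at least $p^m$ states.*

## 8 Conclusion

Under rounding to nearest, the assumption of Moriya and Nishino is both necessary and sufficient for SRNs to be equivalent to finite automata. Under downward or upward rounding it can be weakened. For all three standard roundings, any capability beyond finite automata brings with it all successor machines, and nothing more is guaranteed. General monotone roundings can give nonregular behavior without the ability to count.

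Our constructions use the identity $F(v)=v$ to store values. We leave open the corresponding classification for monotone gate functions that do not fix their range.
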